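# Time-Varying Quadratic Optimization Without Condition Numbers: An Exact Lifting and Contraction Approach

Claude

*Autonomous unpublished manuscript*

**Abstract.** We show that ill-conditioning in parametric quadratic programming can always be removed, exactly, by adding polynomially many variables. Every continuous rational piecewise-affine map that can be evaluated in polynomial time is a linear image of the minimizer of a nonnegative least-squares problem. The dimension and the condition number of this problem are polynomial in the bit size of the instance. Hence every strictly convex parametric quadratic program, whatever the rank and conditioning of its constraints, is solved by a contracting firing-rate network of polynomial size. The asymptotic tracking error is at most a polynomial times the Lipschitz constant of the solution map times the speed of the parameter.

## I. Introduction

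*Problem description and motivation:* Davydov, Centorrino, Gokhale, Russo, and Bullo [1] reduce time-varying optimization to a task of transcription. Suppose the solution $x^\star(\theta)$ is the equilibrium of a vector field that contracts at rate $c$ and is $\ell_\theta$-Lipschitz in $\theta$. Then the dynamics follow $x^\star(\theta(t))$ with asymptotic error at most $\ell_\theta/c^2$ times the speed of $\theta$.

Their transcriptions leave a gap even for quadratic programs. The forward-backward dynamics project onto the feasible set, which is itself a quadratic program. The primal-dual dynamics are elementary, but their certified rate vanishes with $\lambda_{\min}(AA^\top)$, where $A$ is the constraint matrix. This eigenvalue is zero when constraints outnumber variables, and otherwise it can be exponentially small in the bit size. Yet the solution may be very stable: the projection onto any polyhedron is 1-Lipschitz.

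Which solution maps can simple contracting dynamics produce, and does anything besides their own Lipschitz constant limit tracking? We answer both questions for piecewise-affine maps, up to polynomial factors.

*Literature review:* Proximal gradient dynamics are interpreted as neural circuits in [2]. Solutions of parametric quadratic programs are piecewise affine [3]. Inverse parametric programming represents a given map as a minimizer [4]–[6], but its size grows with the number of pieces or grid cells, which can be exponential, and conditioning is not controlled. Equilibria of contractions with no size restriction are characterized in [7], and 1-Lipschitz networks are shown to be dense in [8]. To our knowledge, no earlier representation is at once exact, of polynomial size, and polynomially conditioned.

Our proof adapts several known ideas. Its certificate is the one used for monotone and Lipschitz-bounded equilibrium networks [9], [10]. Locating a point one dimension at a time goes back to [11], [12], and the passage from sums of rectangles to linear programs to [13]. Hrubeš [14] obtains an inequality like (5) below, with a constant that may be exponential. Linear programs of quasi-polynomial size encode computations in [15], and bisection of computations is standard in refereed games [16]. Digit extraction and medians of shifted copies appear in [17].

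*Contributions:* First, Theorem 2 proves the exact well-conditioned lifting and its tracking bound. Second, Theorem 4 applies it to quadratic programs with no rank, nondegeneracy, or conditioning assumption. Finally, Corollary 5 treats solution maps that are not piecewise affine.

The main difficulty is exactness. The parameter can be arbitrarily close to several nested boundaries between pieces. Resolving them in turn ordinarily multiplies the sensitivity by a polynomial at each stage, which is exponential overall. Lemma 10 reduces this factor to $1+1/d$ in dimension $d$.

## II. Notation and Preliminaries

*a) Notation:* We write $\|\cdot\|$ for the Euclidean and spectral norms and $x^+=\mathrm{ReLU}(x)$. Absolute values and vector inequalities are entrywise. A rational is *dyadic* if its denominator is a power of two. The symbol $\mathrm{poly}$ denotes a quantity bounded by a polynomial in the instance size $N$.

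*b) Contraction theory:* For symmetric $Q$ with $cI\preceq Q\preceq I$ and $c>0$, consider the nonnegative least-squares problem
$$z^\star(\theta)=\arg\min_{z\ge0}\ \tfrac12z^\top Qz-z^\top(B\theta+b)\tag{1}$$
and its projected gradient dynamics
$$\dot z=-z+\mathrm{ReLU}\big((I-Q)z+B\theta(t)+b\big).\tag{2}$$
This is a firing-rate network with symmetric weights. Its vector field is 2-Lipschitz in $z$, so no rescaling of time is hidden in $c$. By [1, Theorem 7(ii)], it contracts at rate $c$. By [1, Theorem 2], for continuously differentiable $\theta(\cdot)$,
$$\limsup_{t\to\infty}\|z(t)-z^\star(\theta(t))\|\le\frac{\|B\|}{c^2}\limsup_{t\to\infty}\|\dot\theta(t)\|.\tag{3}$$

*c) Algorithmic tools:* We use three published results.

- **(T1)** Rational convex quadratic programs can be solved exactly in polynomial time [18].
- **(T2)** For a rational lattice of rank $d$, one can compute in polynomial time a basis with the following property. If the lattice has $l$ independent vectors of norm at most $H$, then the first $l$ basis vectors have norm at most $2^{(d-1)/2}H$ [19].
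- **(T3)** Two parties holding distinct $n$-bit strings can find the first position where they differ, with error probability at most $\eta$, by exchanging $O(\log(n/\eta))$ bits [20], [21]. They need only $O(\log(n/\eta))$ random bits [22].

## III. Exact Well-Conditioned Liftings of Piecewise-Affine Maps

Consider a family of maps $x^\star:\mathbb R^d\to\mathbb R^k$, each specified by a string $\sigma$ of length $N\ge d,k$. We make the following assumptions.

- **(A1)** $x^\star$ is continuous, and at every point it agrees with an affine map whose coefficients are rationals of bit length $\mathrm{poly}$.
- **(A2)** One algorithm computes $x^\star(\theta)$ from $\sigma$ and a rational $\theta$ in polynomial time.

The number of pieces may be exponential. Let $\Lambda$ be the Lipschitz constant of $x^\star$. We exclude the trivial case $\Lambda=0$.

**Definition 1 (Certified map).** A map $\Psi$ has *gain* $\Gamma$ and *complexity* $n\ge2$ if there is a linear map $(u,x)\mapsto(w,y)$, with $u,w$ of equal dimension at most $n$, such that
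$$\tfrac1n\big(\|u\|^2+\|w\|^2\big)+\|y\|^2\le\Gamma^2\|x\|^2+u^\top w\quad\text{for all }(u,x),\tag{4}$$
and $\Psi(x)=y$ whenever $u\ge0$, $w\ge0$, and $u^\top w=0$.

By (4), $w$ is strongly monotone in $u$, so this complementarity problem has exactly one solution. The map $\Psi$ is positively homogeneous. Applying (4) to differences of solutions shows that it is $\Gamma$-Lipschitz.

**Theorem 2 (Exact lifting and tracking).** Under (A1) and (A2), there is a polynomial $\kappa=\kappa(N)$ such that every instance admits rational $Q,B,b,C$, of dimensions and bit length at most $\kappa$, for which:

1. $x^\star(\theta)=Cz^\star(\theta)$ for all $\theta\in\mathbb R^d$, where $z^\star$ solves (1);
2. $\kappa^{-1}I\preceq Q\preceq I$, $\|B\|\le\kappa$, and $\|C\|\le\Lambda$;
3. the dynamics (2) contract at rate $1/\kappa$, and for continuously differentiable $\theta(\cdot)$ every trajectory satisfies
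$$\limsup_{t\to\infty}\|Cz(t)-x^\star(\theta(t))\|\le\kappa^3\Lambda\limsup_{t\to\infty}\|\dot\theta(t)\|.$$

*Proof.* We first homogenize. By continuity, we need only the affine pieces that are active on sets with interior, and their linear parts have norm at most $\Lambda$. By (A1), $2^{-\mathrm{poly}}\le\Lambda\le2^{\mathrm{poly}}$. Choose powers of two $\bar\Lambda\in[2\Lambda,4\Lambda]$ and $R=2^{\mathrm{poly}}$ such that all constant terms have norm at most $\Lambda R$. For $t\neq0$, set
$$\varphi(\theta,t)=\frac{|t|}{R\bar\Lambda}\,x^\star(R\theta/|t|).$$
The pieces of $\varphi$ are linear, of norm at most one, so $\varphi$ extends continuously to $t=0$. Lemma 11 in Appendix III, applied to each coordinate, shows that $\varphi$ has polynomial gain and complexity.

Compose $\varphi$ with the absolute value map of Lemma 6(iv). The internal variables of that last map satisfy $u-w=2(1+\epsilon)\varphi$. We obtain a certificate (4), with $n,\Gamma\le\mathrm{poly}$, in which $\varphi$ is a linear function of $z=(u,w)$ of norm at most one.

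Write $w=Mu-B_0x$. Setting $x=0$ or $u=0$ in (4) gives
$$u^\top Mu\ge\tfrac1n(\|u\|^2+\|Mu\|^2),\qquad\|M\|\le n,\qquad\|B_0\|\le\Gamma\sqrt n.$$
Now treat $u,w$ as independent variables and define
$$f(z)=u^\top w+n\|w-Mu+B_0x\|^2.$$
On $z\ge0$, this function is nonnegative and vanishes exactly at the complementary solution. With $e=w-Mu$, its quadratic part satisfies
$$u^\top Mu+u^\top e+n\|e\|^2\ge\tfrac1{2n}\|u\|^2+\tfrac1n\|Mu\|^2+\tfrac n2\|e\|^2\ge\tfrac1{2n}\|z\|^2,$$
and is at most $2n^3\|z\|^2$. Substitute $x=(\theta,R)$ and divide $f$ by $4n^3$. This gives (1) with $I/(4n^4)\preceq Q\preceq I$, $\|B\|\le\mathrm{poly}$, and $\|C\|\le4\Lambda$. Multiplying $B,b$ by 4 and dividing $C$ by 4 proves items 1 and 2. Item 3 follows from (3).

All scalings can be taken rational by rounding gains up slightly. The construction uses polynomially many matrix products, and inversions nested to bounded depth, so all bit lengths are polynomial. ∎

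**Remark 3 (Converse).** For rational data of polynomial size, $Cz^\star$ satisfies (A1) by Cramer's rule, and (T1) evaluates it from those data. Theorem 2 therefore characterizes the maps produced by polynomial-size networks (2). Requiring an inverse-polynomial contraction rate excludes none of them. △

## IV. Contracting Dynamics for Parametric Optimization Problems

### A. Quadratic Programs with Arbitrary Constraints

**Problem 1.** Given rational data of total bit length $N$, with $H=H^\top\succ0$, find
$$x^\star(\theta)=\arg\min_x\ \tfrac12x^\top Hx+x^\top(F\theta+f)\quad\text{s.t.}\quad Ax\le G\theta+g.$$

Let $\Theta\ne\emptyset$ be the set of feasible parameters, and let $\Lambda>0$ be the Lipschitz constant of $x^\star$ on $\Theta$. This problem includes linear model predictive control [3].

**Theorem 4 (Tracking for quadratic programs).** The conclusions of Theorem 2 hold for Problem 1, for parameters in $\Theta$, with one universal polynomial $\kappa$.

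*Proof.* By Farkas' lemma, $\Theta$ is a polyhedron whose inequalities have polynomial bit length. Let $P_\Theta$ be the projection onto it. Both $P_\Theta$ and $x^\star$ are continuous [3]. At every point, each is given by the optimality equations for some linearly independent set of active constraints. Cramer's rule gives (A1) for $x^\star\circ P_\Theta$.

Evaluating $P_\Theta$ is a convex quadratic program in the decision variable and the parameter jointly, so (T1) gives (A2). The composition has Lipschitz constant $\Lambda$, and Theorem 2 applies. ∎

In particular, the projection of a moving point onto any rational polyhedron is tracked with error at most $\mathrm{poly}(N)$ times its speed. Unlike [1, Theorems 9 and 11], the bound involves no singular value of $A$.

### B. General Lipschitz Solution Maps

**Corollary 5.** Let $x^\star$ be $\Lambda$-Lipschitz on $[0,1]^d$ and computable to accuracy $\Lambda2^{-p}$ in time $\mathrm{poly}(N+p)$. Then a network (2) of size $\mathrm{poly}(N+p)$ tracks it with asymptotic error at most
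$$\Lambda\Big((\sqrt d+1)2^{-p}+\mathrm{poly}(N+p)\limsup_{t\to\infty}\|\dot\theta(t)\|\Big).$$

*Proof.* Interpolate the computed values on the Kuhn triangulation of mesh $2^{-p}$, and clip $\theta$ to the cube. Each partial derivative of the interpolant is a difference quotient along a grid edge, of norm at most $3\Lambda$. The interpolant is thus $3\sqrt d\Lambda$-Lipschitz and within $(\sqrt d+1)\Lambda2^{-p}$ of $x^\star$. It satisfies (A1) and (A2) with size $N+p$. ∎

## V. Discussion

Up to polynomial factors, the simplest dynamics of [1] suffice for every tractable piecewise-affine problem. Rank conditions and exponentially small rates belong to particular formulations of a problem.

The result is structural, and the degree of $\kappa$ is far too large for practical use. The proof is also existential in two places: the subspace in Lemma 7 and the seeds in Lemma 11. Within a family, these choices depend only on the size and dimensions of the instance. Finding the best exponent, and small liftings for structured control problems, remain open.

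## Appendix I. Calculus of Certified Maps

**Lemma 6 (Calculus).**

(i) A linear map has gain equal to its norm.

(ii) Let $\Psi_1,\Psi_2$ have gains $\Gamma_1,\Gamma_2$. Their composition has gain $\Gamma_1\Gamma_2$, the pair $x\mapsto(\Psi_1(x),\Psi_2(x))$ has gain $(\Gamma_1^2+\Gamma_2^2)^{1/2}$, and their direct sum has gain $\max\{\Gamma_1,\Gamma_2\}$. Complexities add.

(iii) Let $\Psi$ have gain $\Gamma$ and let $0<\tau\Gamma\le1/2$. Then $z=\Psi(x,\tau z)$ has a unique solution, and $x\mapsto z$ has gain $2\Gamma$ and the same complexity.

(iv) Let $A$ have $m$ independent columns and singular values in $[1/K,K]$, and let $u_0(x)=\arg\min_{u\ge0}\|Au-x\|$. For $\epsilon\in(0,1]$, the maps $2Au_0(x)-x$ and $Au_0(x)$ have gain $1+2\epsilon$ and complexity $O(m+K^2/\epsilon)$.

*Proof.* Item (i) needs no internal variables. We may multiply (4) by $t^2>0$ and rename $t(u,w)$ as $(u,w)$, which preserves complementarity. For a composition, do this to the first certificate with $t=\Gamma_2$ and add the second. For pairs and direct sums, simply add.

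In (iii), the fixed point is unique because $\Psi$ is $\Gamma$-Lipschitz. In the certificate, the linear dependence of $y$ on $z$ has norm at most $1/2$, so $z=y$ defines $z$ linearly in $(u,x)$. Then (4) holds with $\frac34\|z\|^2$ in place of $\|y\|^2$. Take $t=2$.

For (iv), treat $u_0$ as free and put $w_0=A^\top(Au_0-x)$ and $y=2Au_0-x$. Complementarity of $u_0,w_0$ is the optimality condition, and
$$4u_0^\top w_0=\|y\|^2-\|x\|^2,\qquad\|u_0\|^2+\|w_0\|^2\le\tfrac{K^2}2(\|x\|^2+\|y\|^2).$$
With $(u,w)=2(1+\epsilon)(u_0,w_0)$ and $\gamma=(1+\epsilon)^2$,
$$(2\gamma-1)\|x\|^2+u^\top w-\|y\|^2=(\gamma-1)(\|x\|^2+\|y\|^2)\ge\tfrac{\epsilon}{4K^2}(\|u\|^2+\|w\|^2).$$
Finally, $Au_0=(x+y)/2$, so (i) and (ii) apply. ∎

Taking $A=I$ gives $|x|$ and $x^+$. Hence $(a,b)\mapsto(\max\{a,b\},\min\{a,b\})$ has gain $1+2\epsilon$. With $\epsilon=1/\mathrm{poly}$, a sorting network shows that medians and $\|\cdot\|_\infty$ have polynomial gain and complexity.

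## Appendix II. Boolean Circuits with Polynomial Gain

Simulating a circuit gate by gate gives a gain exponential in its depth. The next lemma avoids this loss.

**Lemma 7 (Boolean circuits).** Let $F:\{0,1\}^a\to\{0,1\}^{a'}$ have a circuit with $S$ wires. Some map with gain and complexity polynomial in $S$ sends $(t,t\beta)$ to $tF(\beta)$ for all $t\ge0$ and $\beta\in\{0,1\}^a$.

*Proof.* Here $\mathrm{poly}$ refers to $S$, which we may take large. Order the wires topologically, inputs first, with two parents per gate. Let $\Omega\subset\{0,1\}^S$ be the set of valid computations. For $(x,x')\in\Omega^2$, let $e_j$ be the indicator of $x_j\ne x'_j$.

For functions on $\Omega^2$, write $f\sqsubseteq g$ if $g-f$ is a sum of polynomially many indicators of rectangles $\mathcal A\times\mathcal A'$, with coefficients in $[0,\mathrm{poly}]$. Functions $\sqsupseteq0$ are closed under polynomially many additions and boundedly many multiplications. We claim that for every wire $j$,
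$$e_j\sqsubseteq4\sum_{i\le a}e_i.\tag{5}$$

*Step 1: a randomized search.* Put $h=\lceil\sqrt{\log S}\rceil$, $m=\lceil\log_hS\rceil$, and $\eta=1/(12m)$. Choose a prime $q\in[12m^2h,24m^2h]$. Then $q^m,q^h\le\mathrm{poly}$. Place the wires in order at the leaves of an $h$-ary tree of depth $m$, padding with constant gates.

For $\alpha\in\mathbb F_q^m$, let the hash $\Phi_\nu$ of a leaf be its value. At a node $\nu$ of depth $l<m$, with children $\nu0,\dots,\nu(h-1)$, set
$$\Phi_\nu=\sum_i\alpha_{l+1}^i\Phi_{\nu i}.$$
Let $D_\nu$ indicate $\Phi_\nu(x)\ne\Phi_\nu(x')$. For fixed $\alpha$, call a function *local* if it depends only on the two lists of hashes of the children of one node. There are at most $q^{2h}$ such pairs of lists, so bounded nonnegative local functions are $\sqsupseteq0$.

Two parties holding $x,x'$ start at the root. At each node they run (T3), with fresh coins, to find the first child whose hashes differ. They exchange that child's hashes, move to it if these differ, and abort otherwise. In total they use $O(m\log\log S)=O(\log S)$ communicated and random bits. For fixed coins each transcript defines a rectangle, so the probability of any set of transcripts is $\sqsupseteq0$.

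For fixed $\alpha$, let $R_\nu$ be the probability of reaching $\nu$. Then $0\sqsubseteq R_\nu\sqsubseteq1$ and $R_{\nu i}=R_\nu k_{\nu i}$, where the transition probability $k_{\nu i}$ is local. For leaves $t$, put $\pi_t=\mathbb E_\alpha R_t$ and $\Pi=\sum_t\pi_t$. Then
$$\pi_te_t=\pi_t,\qquad\pi_t\sqsubseteq e_t,\qquad\Pi\sqsubseteq1.$$

*Step 2: the search rarely passes a differing wire.* At an internal node other than the root,
$$\sum_iR_{\nu i}-(1-\eta)R_\nu=R_\nu\cdot D_\nu\Big(\sum_ik_{\nu i}-1+\eta\Big)\sqsupseteq0.\tag{6}$$
Let $\nu_0,\dots,\nu_m$ be the path from the root to $j$. Let $k_l$ be the sum of $k_{\nu_li}$ over the children up to and including $\nu_{l+1}$, and abbreviate $D=D_{\nu_{l+1}}$. By (T3), $k_l+\eta-D\ge0$. Hence
$$R_{\nu_l}k_l-R_{\nu_l}+\eta+1-D=R_{\nu_l}(k_l+\eta-D)+(1-R_{\nu_l})(\eta+1-D)\sqsupseteq0.$$
Sum over $l$, and apply (6) throughout the subtrees to the left of the path. This gives
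$$\sum_{t\le j}R_t\sqsupseteq(1-\eta)^m\Big(1-m\eta-\sum_{l=1}^m(1-D_{\nu_l})\Big).$$
A nonzero polynomial of degree less than $h$ has fewer than $h$ roots. So the local function $\mathbb E_{\alpha_{l+1}}D_{\nu_l}-D_{\nu_{l+1}}+h/q$ is nonnegative, and telescoping gives $\mathbb E_\alpha D_{\nu_l}\sqsupseteq e_j-mh/q$. Averaging over $\alpha$ and multiplying by $e_j$, we obtain
$$e_j\sum_{t\le j}\pi_t\sqsupseteq\tfrac{11}{12}\cdot\tfrac{10}{12}\,e_j\sqsupseteq\tfrac34e_j.\tag{7}$$

*Step 3: two independent searches.* A gate $t$ with parents $j,j'$ satisfies $e_t=e_te_j+e_t(1-e_j)e_{j'}$. Thus (7) gives $e_t\sum_{t'<t}\pi_{t'}\sqsupseteq\frac34e_t$. Multiply by $\pi_t$ and sum over the gates:
$$\tfrac34\sum_{t>a}\pi_t\sqsubseteq\sum_{t'<t}\pi_t\pi_{t'}\sqsubseteq\tfrac12\Pi^2\sqsubseteq\tfrac12\Pi.$$
Therefore $\Pi\sqsubseteq3\sum_{i\le a}\pi_i\sqsubseteq3\sum_{i\le a}e_i$. Since (7) also gives $\frac34e_j\sqsubseteq\Pi$, claim (5) follows.

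*Step 4: least squares.* Let $Z(x)\in\{0,1\}^n$, with $n\le\mathrm{poly}$, list the constant 1, every $x_j$ and $1-x_j$, and $\mathbf1_{\mathcal A}(x)$ for every rectangle used in (5). Let $P^\perp$ project onto the orthogonal complement of $\mathrm{span}\,Z(\Omega)$. Let $E$ extract the constant coordinate and the input coordinates. Minimize over $z\ge0$
$$\|Ez-(1,\beta,\mathbf1-\beta)\|^2+\|P^\perp z\|^2+\epsilon^2\|z\|^2.$$
Let $x'$ be the computation on input $\beta$. Comparison with $Z(x')$ shows that the first two residuals at the minimizer are at most $\epsilon\sqrt n$.

With $x'$ fixed, each $e_j$ is a coordinate of $Z(x)$; write $e_j(z)$ for that coordinate of $z$. The rectangle expansion of (5) is a linear identity on $\mathrm{span}\,Z(\Omega)$ with polynomially bounded coefficients. It therefore holds at $z$ up to $\epsilon\,\mathrm{poly}$. Its rectangle terms are nonnegative, and $e_i(z)\le\epsilon\sqrt n$ for $i\le a$. Hence $0\le e_j(z)\le\epsilon\,\mathrm{poly}$ for every $j$.

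The coordinates for $x_j$ and $1-x_j$ sum to $1\pm\epsilon\,\mathrm{poly}$. For a suitable $\epsilon=1/\mathrm{poly}$, the coordinate $z_j$ for $x_j$ is thus within $1/3$ of $x'_j$, and
$$(3z_j-1)^+-(3z_j-2)^+=x'_j.$$
Replace the constant 1 by the input $t$ and apply Lemma 6 and homogeneity. ∎

## Appendix III. Exact Evaluation with Polynomial Gain

Let $\mathcal G\subset\mathbb Q^d$, with $d\le\mathrm{poly}$, be a finite set of vectors of norm at most one and bit length $\mathrm{poly}$. A *selection* of $\mathcal G$ is a continuous function with $\psi(x)\in\{g^\top x:g\in\mathcal G\}$ for all $x$. Selections are positively homogeneous and 1-Lipschitz. Fix $L\le\mathrm{poly}$ such that every nonzero difference of elements of $\mathcal G$ is parallel to an integer vector of norm at most $2^L$.

Let $\varphi$ be a selection of $\mathcal G$ computable in polynomial time from a string $\sigma$ of length $\mathrm{poly}$. Put $\tau=2^{-N}$. By enlarging $N$, we assume that $\tau$ is smaller than every inverse polynomial needed below.

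We repeatedly use the following rounding. If a rational array has common denominator $D$, then multiplying it by
$$\alpha=D\lfloor2^e/D\rfloor2^{-e}\in(1-D2^{-e},1]\tag{8}$$
makes it dyadic, and $\alpha$ is itself dyadic.

**Lemma 8 (Local decomposition).** Let $\psi$ be a selection of $\mathcal G_0\subseteq\mathcal G$, and let $\mathcal B$ be an open ball. Suppose a subspace $U'$, with projector $P$, contains $g-g'$ whenever the forms $g,g'\in\mathcal G_0$ agree somewhere in $\mathcal B$. Let $v\in\mathcal B$ satisfy $Pv=0$, and let $\psi'$ be the directional derivative of $\psi$ at $v$. Then $\psi'$ is a selection of a subset of $\mathcal G_0$ whose elements share one value $\bar g=(I-P)g$, and
$$\psi(\xi)=\psi(v)+\bar g^\top(\xi-v)+\psi'(P\xi)\qquad\text{for all }\xi\in\mathcal B.$$

*Proof.* Take the forms that equal $\psi$ somewhere in $\mathcal B$. Their coincidence sets are relatively closed and cover the connected set $\mathcal B$. Any two forms are therefore linked by a chain in which neighbors agree somewhere in $\mathcal B$, so all differences lie in $U'$.

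These forms agree at $v$. By continuity, $\psi$ is affine on each segment in $\mathcal B$ starting at $v$, so $\psi(\xi)=\psi(v)+\psi'(\xi-v)$, and $\psi'$ is a selection of the same forms. Finally, $\psi'(z)-\bar g^\top z$ takes finitely many values on each translate of $U'^\perp$, so it is constant there. ∎

We evaluate $\varphi(x)$ in rounds. A *state* $(U,\psi,r)$ consists of a subspace $U$, a selection $\psi$ of a subset of $\mathcal G$ whose differences lie in $U$, and the projection $r$ of $x$ onto $U$. The initial state is $(\mathbb R^d,\varphi,x)$. Set
$$J=6d^2,\qquad H_j=2^{L+dj},\qquad H=H_{J+1},\qquad\rho_j=\Delta^{2(j-J-1)},$$
where $\Delta$ is the least power of two above $9dH^d/\tau^2$. Let $K$ be the least odd integer above $12d^2J\log_2\Delta$.

The *seed* of a round is a pair $j\in\{1,\dots,J\}$, $i\in\{0,\dots,K-1\}$. Define $p\le2J\log_2\Delta$ by $2^{-p}=\Delta\rho_j=\rho_{j+1}/\Delta$. For $r\ne0$, put
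$$s=\|r\|_\infty,\qquad\xi=r/s,\qquad\zeta=\tfrac14\big(\xi+(1+i/K)\mathbf1\big)\in[0,1]^d,$$
$$X_l=\mathrm{span}\{a\in\mathbb Z^d:\|a\|\le H_l,\ |a^\top\xi|\le\rho_l\}.$$
The round *succeeds* if both of the following hold.

- **(S1)** Every coordinate of $2^l\zeta$ is at distance at least $1/(4K)$ from $\mathbb Z$, for $1\le l\le p$.
- **(S2)** $X_j=X_{j+1}$.

Its *digits* are the first $p$ binary digits of each coordinate of $\zeta$. The first $l$ digits determine a dyadic $v_l$ with $\|\xi-v_l\|_\infty\le4\cdot2^{-l}$, and we take $v_0=0$. The *record* is $\sigma$ followed by the digits of all earlier rounds. Algorithms below treat the seeds as fixed.

**Lemma 9 (One round).** Let $r\ne0$, and suppose the earlier rounds succeeded. A uniformly random seed fails with probability at most $1/(3d)$. On success, let $P$ project onto $U'=U\cap X_j$ and let $r'=Pr$. Then there are a dyadic $v$, a vector $\bar g$ with $\|\bar g\|\le1$, and a new state $(U',\psi',r')$ such that
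$$Pv=0,\qquad\|\xi-v\|<5d\,2^{-p},\qquad\|r'\|\le\tau^22^{-p}s,\tag{9}$$
$$\psi(r)-\psi'(r')=s\psi(v)+\bar g^\top(r-sv).\tag{10}$$
Values of $\psi$ at rational points are computable in polynomial time from the record. So are $P,v,\bar g$ from the record and the digits.

*Proof.* The spaces $X_l$ increase with $l$, so (S2) fails for at most $d$ values of $j$. Since $K$ is odd, the $K$ shifts of a coordinate of $2^l\zeta$ are $1/(2K)$-separated modulo 1. Thus (S1) fails for at most $dp$ values of $i$. The failure probability is at most $d/J+2dJ\log_2\Delta/K\le1/(3d)$.

On success, apply (T2) to the lattice of vectors $(a,\,2^pa^\top v_p/(5d))$, $a\in\mathbb Z^d$. Generators of $X_j$ give vectors of norm at most $\sqrt2H_j$. Hence at least $\dim X_j$ basis vectors have norm at most $H_{j+1}$. Every such vector satisfies $|a^\top\xi|\le9dH2^{-p}\le\rho_{j+1}$, so $a\in X_{j+1}$. By (S2), these $a$ span $X_j$.

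Choose a basis of $X_j$ among its generators. Its Gram determinant is at least one, so its dual basis vectors have norm at most $H^{d-1}$. Therefore
$$\|P\xi\|\le dH^d\rho_j\le\tau^22^{-p}.$$
In particular $\dim U'<\dim U$, so there are at most $d$ rounds. Taking $v=\alpha(I-P)v_p$, with $\alpha$ from (8) close enough to one, gives (9).

Let $\mathcal B$ be the open ball of radius $5d\,2^{-p}$ about $\xi$. An integer form of norm at most $2^L$ that vanishes somewhere in $\mathcal B$ belongs to $X_{j+1}=X_j$. So Lemma 8 applies, and multiplying its identity by $s$ gives (10).

Each $U'$ is an intersection of at most $d$ spaces spanned by integer vectors of norm at most $H$. Hence $P$ and $v$ have polynomial bit length, uniformly over the rounds. If $v^1,\dots,v^k$ are the points used so far, the current selection at $z$ is the iterated limit, as $t_1,\dots,t_k\downarrow0$, of
$$\frac{\varphi(c+t_1\cdots t_kz)-\varphi(c)}{t_1\cdots t_k},\qquad c=v^1+t_1v^2+\dots+t_1\cdots t_{k-1}v^k.$$
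For $z$ of polynomial bit length and all $t_l\le2^{-\mathrm{poly}}$, the signs of the forms $g-g'$ at $c+t_1\cdots t_kz$ no longer depend on the $t_l$. Both points then lie in the closure of one cell on which $\varphi$ is linear, so the quotient is constant. This computes $\psi$ and $\psi'$. The identity $\bar g^\top z=\psi'((I-P)z)$ computes $\bar g$. ∎

The next lemma is the key step. We first compute $r'$ with polynomial gain. We then recompute it by one step of the proximal method of multipliers [23], started at an exact primal-dual solution. The answer does not change, but the gain falls to nearly one.

**Lemma 10 (A round with gain near one).** Fix the seeds. There are $\eta=1/\mathrm{poly}$ and, for each round, a map of polynomial complexity and gain at most $1+1/d$ that sends
$$(r,\ t\cdot\text{record})\quad\text{to}\quad\big(r',\ t'\cdot\text{new record},\ \eta(\psi(r)-\psi'(r'))\big)$$
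whenever $t\ge\|r\|_\infty$ and all rounds so far succeed. Here $t'=\tau2^{-p}s\ge\|r'\|_\infty$. If $r=0$ and $t\ge0$, the output is zero.

*Proof.* Call a quantity *available* if one map of polynomial gain and complexity produces it on all these inputs. Call a bit string $\beta$ *available at scale $l$* if $2^{-l}s\beta$ is available. It is then also available at every larger $l$. By Lemma 7, anything computed in polynomial time from strings available at scale $l$ is available at scale $l$.

*Step 1: digits.* The number $s$ is available. Taking entrywise minima with $s$ makes the record available at scale 0. Everything below uses only this signal and $r$, so $r=0$ gives output zero.

For each coordinate $\zeta_k$, set
$$f_1=s\zeta_k-s/2,\qquad f_{l+1}=|f_l|-2^{-l-1}s.$$
Here $f_1$ is linear in $(r,s)$. The step $(f_l,s)\mapsto(f_{l+1},s)$ has gain $(1+1/p)(1+2^{-l-1})$, so all $f_l$ are available. By induction, $|f_l|/s$ is the distance from $\zeta_k$ to the odd multiples of $2^{-l}$, and the signs of $f_1,\dots,f_l$ determine the first $l$ digits. With $a_l=2^{-l}s/(4K)$, condition (S1) gives
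$$f_m^+-(f_m-a_l)^+=a_l\mathbf1[f_m>0]\qquad(m\le l).$$
Thus the first $l$ digits are available at scale $l$.

*Step 2: exact products.* Suppose a rational $c$, with $|c|\le\mathrm{poly}$, is available at scale $l$. Suppose a real $y$ is available and $|y|\le T:=\mathrm{poly}\cdot2^{-l}s$. We claim that $cy$ is available.

For a bit $\beta$, we have $\beta y=\max\{\min\{y,T\beta\},-T\beta\}$. Summing over binary digits, with separate digits for positive and negative parts, handles dyadic $c$. In general, (8) gives $\alpha=1-\tau\gamma$ with $\gamma\in[0,1]$ and with $\gamma$ and $\alpha c$ dyadic. Then $z=cy$ solves $z=(\alpha c)y+\gamma\cdot(\tau z)$, and Lemma 6(iii) proves the claim.

Put $v_{p+1}=v$. The quantities $2^l(v_l-v_{l-1})$ and $2^l(\psi(v_l)-\psi(v_{l-1}))$ are $O(d)$ and available at scale $l$. Multiplying by $2^{-l}s$ and summing over $l$ makes $sv$ and $s\psi(v)$ available. So $y=r-sv$ is available, and $\|y\|\le5d\,2^{-p}s$. By the claim, $r'=Py$ and the right side of (10) are available.

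*Step 3: a primal-dual solution.* Let $\bar r=r-r'$, and choose $\alpha\in[1/2,1]$ with $\alpha P$ dyadic. Writing $\mathbf e_k$ for unit vectors, expand in binary:
$$v=\sum_m\beta_mc_m\mathbf e_{k(m)},\qquad\alpha P=\sum_m\beta'_mc'_m\mathbf e_{k'(m)}\mathbf e_{k''(m)}^\top.$$
The first sum runs over the digits of all the differences $v_l-v_{l-1}$. The signed place values $c_m,c'_m$ and the indices are fixed, and only the bits $\beta_m,\beta'_m$ depend on the input.

Regard $\bar r$ and $\lambda=(s,(\lambda_m),(\lambda'_m))$ as unknowns, and consider this fixed list of linear forms.

| Form | Selected when |
|---|---|
| $\lambda_m-c_ms$ | $\beta_m=1$ |
| $\lambda_m$ | $\beta_m=0$ |
| $\lambda'_m-\big(\bar r-\sum_n\lambda_n\mathbf e_{k(n)}\big)_{k''(m)}$ | $\beta'_m=1$ |
| $\lambda'_m$ | $\beta'_m=0$ |
| each coordinate of $\sum_mc'_m\lambda'_m\mathbf e_{k'(m)}$ | always |

Stack the forms as $\mathcal L=A^\top\bar r+E^\top\lambda$, where $A,E$ are fixed matrices of polynomial size and norm. Let $\chi$ be the 0–1 vector marking the selected forms.

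Using the selected forms to eliminate the $\lambda'_m$, and then the $\lambda_m$, from the last row leaves $\alpha P(\bar r-sv)=\alpha P\bar r$. So there is a matrix $W$ of polynomial norm, with zero columns at the unselected forms, such that
$$WA^\top=P,\qquad WE^\top=0.$$
Both $W$ and $\chi$ are available at scale $p$. By Step 2, $\omega=W^\top r'$ is available. By (9),
$$A\omega=r',\qquad E\omega=0,\qquad|\omega|\le t'\chi.$$

Now give $\bar r,s$ their actual values and put $\lambda_m=\beta_mc_ms$ and $\lambda'_m=\beta'_m(\bar r-sv)_{k''(m)}$. All selected forms vanish. Each $\lambda_m$ is available, because a digit of $v_l-v_{l-1}$ has $|c_m|\le\mathrm{poly}\cdot2^{-l}$. Each $\lambda'_m$ is available by Step 2, because $\bar r-sv=(I-P)y$. Hence $\mu=|\mathcal L|$ and $\hat u_\pm=(t'\chi\pm\omega)/2\ge0$ are available too.

*Step 4: resetting the gain.* Minimize over $u=(u_+,u_-)\ge0$
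$$\begin{aligned}&\|A(u_+-u_-)-r\|^2+\|\eta^{-1}E(u_+-u_-)-\eta\lambda\|^2\\&\quad+\|\eta^{-1}(u_++u_--t'\chi)+\eta\mu\|^2+\|\eta u-\eta\hat u\|^2.\end{aligned}$$
At $u=\hat u$, half the gradient with respect to $u_\pm$ equals $\mu\mp\mathcal L\ge0$. It vanishes on the selected coordinates, and $\hat u$ vanishes on the others. So $\hat u$ is the unique minimizer, and $A(\hat u_+-\hat u_-)=r'$.

This is a problem as in Lemma 6(iv). Its matrix is fixed, with singular values in $[\eta,\mathrm{poly}/\eta]$, and $r'$ is the first block of the fitted vector. Its target vector is
$$\big(r,\ \eta\lambda,\ \eta^{-1}t'\chi-\eta\mu,\ \eta\hat u\big).$$
The first block has gain one. Since $t'\chi=\tau\cdot2^{-p}s\chi$, the other blocks have gain $(\eta+\tau/\eta)\,\mathrm{poly}$, where the polynomial does not depend on $\eta$. The two remaining outputs have gains $\tau\,\mathrm{poly}$ and $\eta\,\mathrm{poly}$. Take $\eta$ and the $\epsilon$ of Lemma 6(iv) to be small inverse polynomials. Lemma 6(ii) then bounds the total gain by $1+1/d$. ∎

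**Lemma 11 (Exact evaluation).** The function $\varphi$ has polynomial gain and complexity on all of $\mathbb R^d$.

*Proof.* Fix seeds for $d$ rounds. Starting from $(x,\|x\|_\infty\sigma)$, compose the maps of Lemma 10, carrying their third outputs along. Add those outputs and divide by $\eta$. The resulting map has polynomial complexity and gain $(1+1/d)^d\,\mathrm{poly}=\mathrm{poly}$. If all rounds with $r\ne0$ succeed, then $r=0$ after $d$ rounds, and the sum telescopes to $\varphi(x)$. For each $x$, independent uniform seeds achieve this with probability at least $2/3$.

For fixed seeds, success depends only on the signs of linear forms in $x$ with rational coefficients of polynomial bit length. Indeed, by induction these signs determine $U$, a coordinate with $s=\pm r_k$, the digits, and the comparisons in (S1) and (S2). There are $2^{\mathrm{poly}}$ such forms, and $m$ forms on $\mathbb R^d$ have at most $(2m+1)^d$ sign patterns.

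By Hoeffding's inequality and a union bound over these patterns, there is a list of polynomially many seed sequences such that, for every $x$, a strict majority succeed. The median of the corresponding maps equals $\varphi$ everywhere. By Lemma 6, it has polynomial gain and complexity. ∎
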